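\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Access Control Leads Multicast Network Design Games\\ to Cheap Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the undirected multicast network design game with fair cost sharing and positive edge costs, under an authority that can only admit and suspend players. An admitted player myopically takes a cheapest path, and a suspended player gives up her path. We prove that such an authority, if it knows the game, can lead the $n$ players from the empty network to an exact Nash equilibrium of cost at most $(\log\log n)^{2+o(1)}$ times the optimum. Earlier work yields the factor $O(\log n/\log\log n)$. For comparison, the best known bound on the price of stability, where the authority may hand out the paths, is $O(\log\log n)$. Our result is existential, and the schedule is not claimed to have polynomial length. Simple examples show that no such bound holds for directed graphs or for players with different targets.
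\end{abstract}

\section{Introduction}

In a multicast network design game, each of $n$ players connects her source to a common target in an edge-weighted graph. The users of an edge split its cost equally. The game has a potential function, and thus a pure Nash equilibrium. The worst equilibrium can cost $n$ times the optimum, while the best one costs at most $H_n=1+\frac12+\dots+\frac1n$ times the optimum~\cite{original}. The latter ratio is called the price of stability. For undirected graphs, Li~\cite{li} lowered the bound to $O(\log n/\log\log n)$, and Mamageishvili~\cite{rerouting} recently lowered it to $O(\log\log n)$. If every vertex is a source (the broadcast game), it is a constant~\cite{constant}.

The price of stability presumes an authority that tells every player which path to take. Mamageishvili and Mihal\'ak~\cite{ring} questioned this assumption. They proposed a weaker authority, which controls access to the network over time and leaves the choice of paths to myopic players. They showed that a good order of arrival produces a network of cost at most $4$ times the optimum (see also~\cite{graphical}). As they point out, this network is in general not an equilibrium, so the players will not stay in it. Chawla et al.~\cite{timing} asked, in the same spirit, how little guidance is needed to reach an equilibrium whose quality is close to the price of stability.

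The known answers are logarithmic or close to it. After arrivals in a worst-case order the cost ratio is $O(\log^2 n)$, and after subsequent best responses it is $O(\log^3 n)$~\cite{charikar}, improving on~\cite{chekuri}. For broadcast games with adversarial arrivals and departures, an authority that selects improving moves can maintain the ratio $O(\log n)$~\cite{timing}. Balcan et al.~\cite{balcan} obtain polylogarithmic ratios by advertising a good solution to the players. Feldman et al.~\cite{feldman} compare rules for choosing the next player to move. For an authority that controls access, the best bound we can derive from the literature is $O(\log n/\log\log n)$. To obtain it, admit the players as in~\cite{ring}, let best responses converge, and apply Li's argument. The proof in~\cite{rerouting} does not carry over, because it moves whole groups of players to prescribed paths that they need not want to take.

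In this paper we let the authority use both directions of access control: it may admit an absent player, and it may suspend a present one. We show that in undirected multicast games this suffices to reach an exact Nash equilibrium of cost
\[
O\big((\log\log n)^2(\log\log\log n)^2\big)\cdot\OPT .
\]
The authority knows the game, but it never suggests a path, closes an edge, makes a payment or breaks a tie. The bound is exponentially smaller than the previous one, and it is nearly the square of the best known bound on the price of stability.

We analyze a state of minimum potential among the reachable states in which all players are present. As in~\cite{rerouting}, we compare it with states in which only a sparse sample of players keep their paths, using one comparison for each doubly exponential range of edge loads. The difficulty is to bring the suspended players back, since the potential may grow by only $1+o(1)$ times the amount that prescribed routing would need on the surviving edges. Two natural orders do not give this guarantee. If players return evenly spread out, they may buy new edges at every distance scale, as in the online Steiner tree problem~\cite{imase}. If they return along a tour, they may crowd onto a few expensive routes.

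Our solution is to admit evenly spread groups of nearby players, and to prepare the path of a group by a chain of temporary players. The chain starts where connecting to the target is locally cheapest. This forces all of its players through one point, and so they lay a path along the sources of the chain. The cost of this path can be charged to the optimum once and for all. Temporary players were used in~\cite{timing} to build bad equilibria; here they build good ones.

\section{Preliminaries}

The game is played on a connected undirected graph with edge costs $c_e>0$ and a target $t$. Player $i$ has a source $s_i$, and her strategies are the simple $s_i$-$t$ paths. The \emph{length} of a set of edges is its total cost, and $d$ is the shortest-path distance. The optimum $\OPT$ is the cost of a minimum Steiner tree on $t$ and the sources. Except in Proposition~\ref{prop:limits}, we scale the costs so that $\OPT=1$. Subdividing an edge does not change the game, so we treat any point on an edge as a vertex when convenient. We write $\log$ for $\log_2$.

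A \emph{state} $\sigma$ consists of a set of \emph{present} players and a path for each of them. It is \emph{complete} if all players are present. The \emph{load} $n_e$ is the number of paths containing $e$. The \emph{share} of a player with path $P$ is $\sum_{e\in P}c_e/n_e$. The network $Z(\sigma)$ consists of $t$ and all used edges. Its length $\cost(\sigma)$ equals the sum of all shares. The potential is $\Phi(\sigma)=\sum_e c_eH_{n_e}$.

The \emph{price} of an edge is $\pi_\sigma(e)=c_e/(n_e+1)$, which is what a newcomer would pay for it. The word \emph{cheapest} always refers to prices. Let $d_\sigma\le d$ be the distance with respect to prices, and put
\[
f_\sigma(v)=d_\sigma(v,t),\qquad \omega(\sigma)=\sum_{e\in Z(\sigma)}\pi_\sigma(e).
\]
The function $f_\sigma$ is $1$-Lipschitz for both $d_\sigma$ and $d$. For a present player $i$, the value $f_\sigma(s_i)$ is at most her share.

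The authority has two operations. It can \emph{suspend} a present player, whose path is then removed. It can \emph{admit} an absent player $i$, who then takes a cheapest $s_i$-$t$ path; this raises $\Phi$ by $f_\sigma(s_i)$. Ties are broken by an arbitrary fixed rule, which may depend on the player and on the state. A state is \emph{reachable} if some sequence of operations leads to it from the empty state. Suspending a player and admitting her again makes her play a best response.

We add dummy players with source $t$, who affect nothing, until the number of players is a sufficiently large power of two $N>n$. Loads remain at most $n$. We number the players $0,\dots,N-1$ in the order of a depth-first tour of an optimum tree. The gaps $g_i=d(s_i,s_{i+1})$, with indices modulo $N$, then sum to at most $2$. We write $F(\sigma)=\frac1N\sum_i f_\sigma(s_i)$.

\begin{lemma}\label{lem:sample}
Let $z_1,\dots,z_J$ be points of a metric space whose consecutive distances sum to at most $\Lambda$, and let $f$ be $1$-Lipschitz. Cut the sequence into $k$ intervals of equal size and select one point from each. The sum of $f$ over the selected points is within $\Lambda$ of the sum for any other selection, and within $\Lambda$ of $\frac kJ\sum_j f(z_j)$.
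\end{lemma}

\begin{proof}
The diameters of the intervals sum to at most $\Lambda$. This gives the first claim, and averaging over all selections gives the second.
\end{proof}

In particular, the lemma applies with $\Lambda=2$ to any residue class of players modulo a power of two. The next lemma is a form of the telescoping argument of~\cite{chekuri,charikar,ring}.

\begin{lemma}\label{lem:tele}
Starting from a state $\sigma$, admit players with sources $v_1,\dots,v_K$ in this order, and let $p=f_\sigma(v_1)+\sum_{j<K} d(v_j,v_{j+1})$. Then each of their paths has price at most $p$ in $\sigma$, and the cost grows by at most $2p$. In particular, admitting any set of players in the order of their numbers raises the cost by at most $6$.
\end{lemma}

\begin{proof}
Let $P_j$ be the $j$-th path and $\pi_j$ the prices after it is added. Let $\Delta_j=\pi_{j-1}(P_j)-\pi_j(P_j)$, which is the total decrease of all prices in step $j$. The next player can walk to $v_j$ and follow $P_j$, so
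\[
\pi_j(P_{j+1})\le d(v_j,v_{j+1})+\pi_{j-1}(P_j)-\Delta_j .
\]
Hence $\pi_0(P_j)\le\pi_{j-1}(P_j)+\sum_{i<j}\Delta_i\le p$ for every $j$. Since $\Delta_K\le\pi_{K-1}(P_K)$, we also get $\sum_j\Delta_j\le p$. An edge that is used for the first time contributes $c_e/2$ to this sum. For the last claim, $p\le 1+2$.
\end{proof}

\paragraph{Note on related concepts.} The myopic sequential price of stability of~\cite{ring} admits each player once and does not require an equilibrium. The price of stability requires an equilibrium but not reachability. We require both, and we call the ratio of the costs of a best reachable Nash equilibrium and of an optimum the \emph{price of stability under access control}. It is never smaller than the price of stability.

\section{Price of Stability under Access Control}

\begin{theorem}\label{thm:main}
Consider an undirected multicast game with $n$ players, positive edge costs and any tie-breaking rule. Every state that minimizes $\Phi$ among the reachable complete states is a Nash equilibrium of cost $O\big((\log\log n)^2(\log\log\log n)^2\big)\cdot\OPT$.
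\end{theorem}

The proof uses two lemmas. The first is known; the inequality in it is due to Li~\cite{li}.

\begin{lemma}\label{lem:li}
The paths of a Nash equilibrium form a tree, and $\sum_{e:\,n_e>0}\frac{c_e}{n_e(n_e+1)}\le2$.
\end{lemma}

\begin{proof}
Suppose two paths leave a common vertex along different routes $Q$ and $Q'$ to $t$. The equilibrium conditions give $\sum_{Q\setminus Q'}c_e/n_e\le\sum_{Q'\setminus Q}c_e/(n_e+1)$ and the symmetric inequality. Their sum is a contradiction, so the paths form a tree.

Player $i+1$ can walk to $s_i$ and follow the path $P_i$ of player $i$. So her share is at most the share of $i$, plus $g_i$, minus $\sum_{e\in P_i\setminus P_{i+1}}\frac{c_e}{n_e(n_e+1)}$. Sum this around the tour. Every used edge lies in some $P_i\setminus P_{i+1}$, because a dummy player uses no edge.
\end{proof}

The second lemma is the core of the paper, and Sections~\ref{sec:serve} and~\ref{sec:refill} prove it. All constants hidden in $O(\cdot)$ are absolute.

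\begin{lemma}[Refilling]\label{lem:refill}
There is a constant $L_0$ with the following property. Let $L\ge L_0$ and $2\le h\le L$ be powers of two. Let $\sigma$ be a state in which the number of every present player is divisible by $L$, and in which a whole residue class $X$ modulo $2^L$ is present. Then the authority can lead $\sigma$ to a complete state $\sigma'$ with
\[
\Phi(\sigma')\le\Phi(\sigma)+\big(L\ln2+O(L/h+\sqrt L)\big)\cost(\sigma)+O(L^6)\,\omega(\sigma)+O(Lh\log^2h).
\]
\end{lemma}

The coefficient $L\ln 2$ is essential. Thinning out the players by a factor $2^L$ lowers the potential of a heavily loaded edge by about $L\ln2$ times its cost, and we cannot afford to pay back much more.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\sigma^*$ be such a minimizer, with loads $n_e$ and cost $C$. It is a Nash equilibrium, since otherwise suspending and readmitting one player would lower $\Phi$.

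Fix $L$ and $h$ as in Lemma~\ref{lem:refill}. List the players whose numbers are divisible by $L$ in a depth-first order of the tree $Z(\sigma^*)$. The users of any edge are consecutive in this list. Cut the list into \emph{teams} of $L^6$ players. Let $X$ be the residue class modulo $2^L$ of a uniformly random multiple of $L$. Keep the teams that meet $X$, and suspend everybody else. Call the resulting state $\sigma$, and its loads $Y_e$.

Each team is kept with probability at most $p=L^7/2^L$. If $0<Y_e<L^6$, then we kept a team in which some but not all members use $e$. There are at most two such teams. Hence, for large $L$,
\[
\E[L^6\omega(\sigma)]\le C+2pL^6C\le2C .
\]
By Lemma~\ref{lem:refill} and the minimality of $\sigma^*$,
\begin{equation}\label{eq:compare}
\sum_{e\in Z(\sigma^*)}c_e\,(H_{n_e}-J_e)\le O(L/h+\sqrt L)\,C+O(Lh\log^2h),
\end{equation}
where $J_e=\E H_{Y_e}+L\ln2\cdot\Pr[Y_e>0]$.

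Put $x=pn_e$, so that $\E Y_e\le x$. Note that $L\ln2=\ln(1/p)+7\ln L$. If $x\ge1$, concavity gives $\E H_{Y_e}\le1+\ln(1+x)\le2+\ln x$. If $x<1$, then $J_e\le x+x\ln n_e+x\ln(1/x)+7\ln L$. In both cases
\[
J_e\le H_{n_e}+2+7\ln L .
\]
If $n_e\le2^{L/2}$, we have the stronger bound $J_e\le(1+L)x\le\frac12\le\frac12H_{n_e}$ for large $L$.

Let $C_L$ be the length of the edges with $2^{L/4}<n_e\le2^{L/2}$. For these edges $H_{n_e}=\Omega(L)$. Dividing~\eqref{eq:compare} by $L$, we get for an absolute constant $\kappa\ge1$ and all large $L$
\[
C_L\le\kappa\Big(\frac1h+\frac1{\sqrt L}\Big)C+\kappa h\log^2h .
\]
Apply this for $L=L_1,2L_1,4L_1,\dots$ until $2^{L/2}\ge n$, where the constant $L_1$ is a large power of two. The number of these values is $\nu=O(\log\log n)$. Let $h^*$ be the least power of two with $h^*\ge4\kappa\nu$, and use $h=\min\{L,h^*\}$. If $L_1$ is large enough, the coefficients of $C$ sum to at most $\frac12$. By Lemma~\ref{lem:li}, the edges of load at most $2^{L_1/4}$ have length $O(1)$. Therefore $C\le O(1)+C/2+O(\nu^2\log^2\nu)$.
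\end{proof}

The following examples show that reachability is a real restriction, and that the theorem needs both undirected edges and a common target.

\begin{proposition}\label{prop:limits}
The price of stability under access control can be $4-o(1)$ in undirected multicast games whose price of stability is $1$. It can be $\Omega(n)$ in directed multicast games, and $\Omega(\sqrt n)$ in undirected games with arbitrary targets.
\end{proposition}

\begin{proof}
In each example every player has a direct edge of cost $1$. We check that this edge is her unique cheapest path as long as all present players use their direct edges. Then the only reachable complete state costs $n$.

For the first example, join a hub to $t$ at cost $1$ and to every source at cost $\frac14+\frac1n$. Every path through the hub has price above $1$. For large $n$, routing everybody along the edge from the hub to $t$ is an optimum of cost $n/4+2$ and an equilibrium. For the second example, use arcs of cost $1/n$ from the sources to the hub, and direct all other edges towards $t$. Then $\OPT=2$. For the third, take $K_{m,m}$ with unit costs, and for each edge one player who connects its endpoints. An indirect path has price at least $3/2$, while $n=m^2$ and $\OPT=2m-1$.
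\end{proof}

\section{Admitting a Group of Players}\label{sec:serve}

We now prepare the proof of Lemma~\ref{lem:refill}. For identical players, everybody follows the first one who moves (cf.~\cite{feldman}). We need a version of this fact for players with different sources.

\begin{lemma}\label{lem:gate}
Suppose that a player is admitted in state $\sigma$ and takes the path $Q$. Let $u$ be a vertex of $Q$, and let $R=Q[u,t]$. Suppose that further admissions, possibly none, lead to $\sigma'$, and that all the added paths end with $R$. If a vertex $v$ satisfies $f_\sigma(v)>f_\sigma(u)+d_{\sigma'}(v,u)$, then every cheapest $v$-$t$ path in $\sigma'$ ends with $R$.
\end{lemma}

\begin{proof}
We first observe:
\begin{itemize}
\item[$(*)$] Right after a player takes a path $P$, the subpath $P[w,t]$ is the unique cheapest $w$-$t$ path for every $w\in P$.
\end{itemize}
Indeed, let $P'$ be a $w$-$t$ path, and let $w'$ be the first vertex of $P$ that lies on $P'$. The path $P[w',t]$ was cheapest before the admission. Its price fell strictly more than that of $P'[w',t]$, unless the two coincide. So now $\pi(P')\ge\pi(P'[w',t])\ge\pi(P[w',t])\ge\pi(P[w,t])$, with equality throughout only if $P'=P[w,t]$.

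Call the part of an added path up to $u$ its \emph{head}, and let $W$ be the union of the heads. We show by induction that every cheapest path from a vertex of $W$ to $t$ ends with $R$. Suppose $P$ has just been added, and let $P'$ be a cheapest path from some $w\in W$. If $P'$ meets the head of $P$, then it ends with $R$ by $(*)$. Otherwise $w$ was in $W$ before, and the price of $P'$ fell by at most as much as the price of $R$. The previously cheapest paths from $w$ contain $R$, so their prices fell at least that much. Thus $P'$ was already cheapest, and it ends with $R$.

Now take a cheapest path from $v$. If it meets $W$, it ends with $R$. If it does not, then only edges of $R$ on it have changed their price since $\sigma$. As $\pi_\sigma(R)=f_\sigma(u)$, its price is at least
\[
f_\sigma(v)-f_\sigma(u)+\pi_{\sigma'}(R)>d_{\sigma'}(v,u)+\pi_{\sigma'}(R)\ge f_{\sigma'}(v),
\]
a contradiction.
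\end{proof}

\subsection{Stages and sites}

Fix $L$ and $h$, and put $\Gamma=h\log h$. Refilling proceeds in \emph{stages}, numbered $1,2,\dots$. Each stage has an integer parameter $\lambda$, and the first has $\lambda=L$. In a stage we put
\[
m=\lfloor\lambda/20\rfloor,\qquad q=4^m,\qquad M=\text{the least power of two that is at least }40\lambda\Gamma .
\]
The next stage has parameter $\lambda-m$. We stop as soon as the parameter is at most $\sqrt L$, so there are fewer than $L$ stages. In every stage $M\le80L^3$ and $2^m\ge2^{\sqrt L/20-1}$. By taking $L_0$ large, we may thus assume that $2^m$ exceeds any fixed polynomial in $L$ and $M$.

Fix a stage. Cut the players into $S=N/2^{\lambda-m}$ \emph{blocks} of $2^{\lambda-m}$ consecutive players. Cut the blocks into \emph{districts} of $q$ consecutive blocks. For a district, let $\Lambda$ be the sum of $g_i$ over its players, and put
\[
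\eta=\Lambda/q^3,\qquad\delta=\Lambda/q^6 .
\]
The values $\Lambda$ of all districts sum to at most $2$.

The stage uses only players whose number is congruent modulo $L$ to the number of the stage. All of them are absent when the stage begins. A block contains $2^{\lambda-m}/L\ge2q^9$ such players, and we cut them into at least $q^6$ consecutive runs of $2q^3$ players. In one of the runs, all sources are within distance $\delta$ of each other. We call this run the \emph{site} of the block. For each site $b$ we fix one member and denote her source by $x_b$. We define the \emph{budget}
\[
a_b=d(x_{b-1},x_b)+d(x_b,x_{b+1})+\Lambda/q ,
\]
omitting neighbors outside the district. The budgets in a district sum to at most $3\Lambda$.

\subsection{Coherent groups}

Let $\sigma$ be a state. A group of $M$ players of one site, added to $\sigma$ with their paths, is \emph{$p$-coherent} if the following two conditions hold.
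\begin{itemize}
\item Each of the $M$ paths has price at most $p$ in $\sigma$.
\item The edges outside $Z(\sigma)$ that lie on some but not all of these paths have length at most $p/M^2+5\eta$.
\end{itemize}
The edges bought by such a group are largely paid for by a saving in potential.

\begin{lemma}\label{lem:bill}
If a $p$-coherent group is added, then there is a number $B\ge0$, called its \emph{bill}, with
\[
\Delta\cost\le B,\qquad\Delta\omega\le B/M,\qquad\Delta\Phi+MB/2\le(M+1)(p+3M\eta).
\]
\end{lemma}

\begin{proof}
Let $B_1$ be the length of the new edges used by all $M$ players, and let $B_2$ be the length of the other new edges. Put $B=B_1+MB_2$. The first two inequalities are immediate. An edge with $y$ additional users adds at most $y\pi_\sigma(e)$ to $\Phi$. An edge counted in $B_1$ adds only $H_Mc_e\le Mc_e/2$. So $\Delta\Phi\le Mp-MB_1/2$, and $\Delta\Phi+MB/2\le Mp+M^2B_2/2$.
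\end{proof}

\begin{lemma}\label{lem:group}
If site $b$ has at least $q^3$ absent players in $\sigma$, then the authority can add an $(f_\sigma(x_b)+\eta)$-coherent group of its players, and change nothing else.
\end{lemma}

\begin{proof}
Let $p=f_\sigma(x_b)+\eta$. Admit $K=2M^3$ players of the site, and use the notation of the proof of Lemma~\ref{lem:tele}. Since $K\delta\le\eta$, all their paths have price at most $p$ in $\sigma$, and they buy new edges of length at most $2p$. Cut these players into $2M^2$ consecutive groups of size $M$. In one group, the edges bought for the first time have length at most $p/M^2$. Keep this group and suspend the other $K-M$ players.

Consider any other edge outside $Z(\sigma)$ that is used by some but not all members of the group. It was bought before the group arrived, so it lies in $P_j\setminus P_{j+1}$ for some $j$. The choices of players $j$ and $j+1$ give
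\[
\pi_{j-1}(P_j)\le\delta+\pi_{j-1}(P_{j+1}),\qquad\pi_j(P_{j+1})\le\delta+\pi_j(P_j).
\]
Adding these, the prices on $P_j\setminus P_{j+1}$ fell by at most $2\delta$ in total in step $j$. The price of an edge of $P_j$ outside $Z(\sigma)$ fell by at least $c_e/(2K^2)$. Summing over $j$, the edges in question have length at most $4K^3\delta\le\eta$.
\end{proof}

\subsection{Serving a site}

Applying Lemma~\ref{lem:group} to a site $y$ is called \emph{serving $y$ directly}. We give this operation the \emph{charge} $\rho=4M\eta$. Its players have their sources within distance $\rho$ of $x_y$, and by Lemma~\ref{lem:bill}
\begin{equation}\label{eq:service}
\Delta\Phi+MB/2\le(M+1)\big(f_\sigma(x_y)+\rho\big).
\end{equation}
The next lemma achieves the same with a charge that also covers the distance from $x_y$ to the network. The point is that all charges together are still $O(1)$.

\begin{lemma}\label{lem:serve}
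Suppose that in $\sigma$ the first site of the district of $y$ has a present player, and that every site has at least $q^3$ absent players. Then the authority can \emph{serve} $y$ in the following sense. The net effect is to add a coherent group, either at $y$ or at a site that had no present player. The service has a charge $\rho\ge d(x_y,Z(\sigma))$ such that~\eqref{eq:service} holds and the sources of the group are within distance $\rho$ of $x_y$.

Moreover, in any sequence of services, direct or not, in which each site is served at most $L^2$ times, the charges sum to $O(1)$.
\end{lemma}

\begin{proof}
Write $Z=Z(\sigma)$, $f=f_\sigma$ and $r=d(x_y,Z)$. If $r\le4\delta$, serve $y$ directly. So assume $r>4\delta$. This implies $\Lambda>0$, since the district has a present player.

Let $I$ be the maximal interval of sites of the district that ends at $y$ and satisfies $d(x_b,x_y)\le r/2$ for all $b\in I$. Every $b\in I$ has $d(x_b,Z)\ge r/2>\delta$, so it has no present player. In particular, $I$ does not contain the first site of the district.

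We will find a number $\rho_0\ge r$ and add an $(f(x_y)+\rho_0+\eta)$-coherent group at a site of $I$. By Lemma~\ref{lem:bill}, the charge $\rho=\rho_0+4M\eta$ then has the required properties.

\medskip\noindent\emph{Case 1: some $b\in I$ has $a_b\ge r/100$.} Apply Lemma~\ref{lem:group} to $b$, and put $\rho_0=100a_b$. This works because $f(x_b)\le f(x_y)+r/2$.

\medskip\noindent\emph{Case 2: $a_b<r/100$ for all $b\in I$.} By the maximality of $I$, its two end sites are more than $0.49r$ apart. Choose $b_0\in I$ minimizing $f(x_b)-2a_b$. One end site of $I$ is at distance at least $0.245r$ from $x_{b_0}$. We visit the sites from $b_0$ to this end in order. Each visited site is either skipped or \emph{activated}. To activate $b$, we admit $q^3$ of its players, starting with the fixed member at $x_b$.

We activate $b_0$. Let $Q$ be the path of its first player, let $u$ be the point at length $2a_{b_0}$ along $Q$, and let $R=Q[u,t]$. The part of $Q$ up to $u$ avoids $Z$, so $f(u)=f(x_{b_0})-2a_{b_0}$. By the choice of $b_0$,
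\begin{equation}\label{eq:low}
f(x_b)\ge f(u)+2a_b\qquad\text{for all }b\in I .
\end{equation}
As before, the head of a path is its part up to $u$, and $W$ is the union of the heads so far. A later site $b$ is skipped if $d(x_b,W)\le5\eta$, and activated otherwise. We claim that the following holds after each visit.
\begin{enumerate}
\item[(i)] All paths admitted so far end with $R$, and $W$ is disjoint from $Z$.
\item[(ii)] Every vertex of $W$ is joined to $u$ at a price of at most $\sum_b(2a_b/q^3+4\delta)\le7\eta$. The sum is over the activated sites.
\item[(iii)] $W$ consists of one \emph{stem} for each activated site $b$, which is a path from $x_b$ of length at most $2a_b$, and of further edges of length at most $11\eta$ per activated site.
\end{enumerate}
The further edges in (iii) have total length at most $11q\eta\le\Lambda/q$, and $W$ is connected. So every point of $W$ is within distance $3a_b$ of $x_b$ for some activated $b$. In particular, it is at distance at least $0.47r$ from $Z$.

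Skipping a site preserves the claim, so consider the activation of $b$. Let $P$ be the path of its first player. If $b=b_0$, the stem is $Q[x_{b_0},u]$. Otherwise, the previously visited site is within distance $5\eta$ of $W$. By (ii), $x_b$ is joined to $u$ at a price of at most $a_b-\Lambda/q+12\eta\le a_b$. By~\eqref{eq:low} and Lemma~\ref{lem:gate}, $P$ ends with $R$, and its head has price at most $a_b$.

Until this head first meets $W\cup Z$, it uses only unused edges, whose price equals their length. Since $a_b<r/2$, it meets $W$ before $Z$. This initial part is the stem of $b$, and it is longer than $5\eta$. The rest of the head is a cheapest path from a vertex of $W$ to $u$. So its unused edges have length at most $7\eta$, which is too little to get from $W$ to $Z$.

Now consider the other players of $b$, including the case $b=b_0$. Let $v$ be the point at length $5\delta$ along the stem. Just before $P$ was added, the price of connecting any source of the site to $t$ exceeded that of $v$ by at least $4\delta$. After $P$ is added, each of these sources is joined to $v$ at a price of at most $\delta+2.5\delta$. We apply Lemma~\ref{lem:gate} repeatedly, with $P$ and $v$ in place of $Q$ and $u$. It shows that all the other paths of the site end with $P[v,t]$, and that their parts up to $v$ have price at most $3.5\delta$.

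Let $Y$ be the union of these parts and of $P[x_b,v]$. Trace one such part backwards from $v$. It contains no edge of $P[v,t]$. So, until it meets $Z$ or a head from an earlier site, it uses only earlier edges of $Y$ and unused edges of length at most $3.5\delta$. By induction it stays within distance $5\delta+3.5\delta q^3\le5\eta$ of $x_b$, and hence it meets neither. Thus $Y$ has length at most $5\eta$, and at most $4\eta$ of this lies outside the stem.

This proves (i) and (iii). The part of the stem after $v$ now has load at least $q^3$, and every vertex of $Y$ is joined to $v$ at a price of at most $4\delta$. This proves (ii) and completes the claim.

\smallskip
The last visited site is within distance $5\eta$ of $W$, and so within $0.04r$ of some activated site $b$. Therefore
\[
d(x_b,u)\ge(0.245-0.04-0.02)\,r\ge r/6 .
\]
Keep $M$ players of $b$, including the first one, and suspend all other players admitted during this service. Let $A$ be the head of the first kept player. Let $U$ be the set of activated sites whose stems meet $A$; it contains $b$. By (iii), the length of $A$ is at most $3\sum_{b'\in U}a_{b'}$. Put $\rho_0=18\sum_{b'\in U}a_{b'}$. Then $\rho_0\ge r$.

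The kept paths differ only inside the set $Y$ of site $b$, which has length at most $5\eta$. In $\sigma$, each of them has price at most $5\eta+\rho_0+f(u)$. By~\eqref{eq:low}, this is at most $f(x_y)+\rho_0$. So the group is coherent as required.

\medskip\noindent\emph{The sum of the charges.} The net effect of a service only adds players, so distances to the network never increase from one service to the next. A site plays the role of $b$ in Case~1 at most once, because afterwards it has a present player. A site $b'$ belongs to $U$ in Case~2 at most once, because $d(x_{b'},Z)$ falls from above $2a_{b'}$ to at most $2a_{b'}$. So the numbers $\rho_0$ sum to at most $118\sum_ba_b=O(1)$. The terms $4M\eta$ contribute at most $qL^2\cdot4M\Lambda/q^3\le\Lambda$ for each district.
\end{proof}

\section{Refilling the Network}\label{sec:refill}

We describe a randomized schedule and bound its expected final potential. Some outcome of the random choices then proves Lemma~\ref{lem:refill}.

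\subsection{The schedule}

The stage with parameter $\lambda$ consists of the \emph{levels} $\ell=\lambda,\lambda-1,\dots,\lambda-m+1$. Level $\ell$ consists of $h$ \emph{batches}. Each of these batches adds $N/(h2^\ell)$ players, by serving $k=N/(h2^\ell M)$ distinct sites. Note that $k$ divides $S$, and that $kM\le S/h$.

The first batch of a stage is the \emph{opening} batch. It serves every $(S/k)$-th site directly, starting with the first one. Here $S/k=2^mhM$ divides $q$, so the first site of every district is served.

Every other batch is \emph{ordinary}. At its start, let $w_b$ be a vertex of the current network nearest to $x_b$, and let $r_b=d(x_b,w_b)$. Doubling a spanning tree gives a closed walk through the network of price at most $2\omega$. Order the sites by the first visit of this walk to $w_b$, and cut the order into $k$ \emph{cells} of equal size. For each cell in turn, choose a uniformly random site of the cell and serve it by Lemma~\ref{lem:serve}.

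A stage has $mh\le L^2$ batches. So every site is served at most $L^2$ times, and it keeps at most $(L^2+1)M\le q^3$ players. The assumptions of Lemmas~\ref{lem:group} and~\ref{lem:serve} therefore hold throughout.

Number the batches of all stages consecutively. For batch $i$, let $\tau_i$ be the number of players it adds, and let $M_i$ be its group size. Let $F_i$ and $\omega_i$ be the values of $F$ and $\omega$ at its start. The next lemma says that a batch pays about the average price, and that its players remain representative of everybody. The proof bounds the distance of a typical site from the network by the charge for a random one, as in the sample-and-augment method~\cite{gupta}.

\begin{lemma}\label{lem:batch}
There are random variables $\varepsilon_i\ge0$, whose expectations sum to $O(M)$ over each stage, such that the following holds.
\begin{enumerate}
\item[(a)] If $\Delta_i\Phi$ is the increase of the potential in batch $i$, and $B_i$ is the sum of its bills, then
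\[
\E[\Delta_i\Phi+M_iB_i/2]\le(1+1/M_i)\,\tau_i\,\E F_i+\E\varepsilon_i .
\]
\item[(b)] At the end of batch $i$ and of every later batch, $\tau_iF$ is at most $2M_i\omega_i+\varepsilon_i$ plus the current total share of the players added in batch $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_k$ be the served sites, and let $\rho_1,\dots,\rho_k$ be the charges. For an ordinary batch, let $\bar r$ be the average of $r_b$ over all sites, and put $D_i=k\bar r+\sum_jr_{y_j}$. For an opening batch put $D_i=2$. Define
\[
\varepsilon_i=(M+1)\Big(D_i+\sum_j\rho_j\Big)+\frac4h .
\]
Let $\varphi$ denote the average of $f(x_b)$ over all sites. By Lemma~\ref{lem:sample}, $|\varphi-F|\le2/S$ in every state.

For (a), sum~\eqref{eq:service} over the batch. Prices do not increase from one service to the next, so we may use the function $f$ from the start of the batch. In an opening batch, $\sum_jf(x_{y_j})\le kF_i+2$ by Lemma~\ref{lem:sample}. In an ordinary batch, the conditional expectation of this sum is $k\varphi\le kF_i+2k/S$. Since $(M+1)\cdot2k/S\le4/h$, (a) follows.

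For (b), let $f$ now belong to the later state. In an opening batch, $kF\le\sum_jf(x_{y_j})+2$. In an ordinary batch, $f$ is $1$-Lipschitz for the price distance at the start of the batch. Applying Lemma~\ref{lem:sample} to the points $w_b$ gives
\[
k\varphi\le\sum_jf(w_{y_j})+2\omega_i+k\bar r\le\sum_jf(x_{y_j})+2\omega_i+D_i .
\]
Each of the $M$ players added for $y_j$ has her source within distance $\rho_j$ of $x_{y_j}$. So $Mf(x_{y_j})$ is at most their total share plus $M\rho_j$. Multiplying the bounds above by $M$ and using $2kM/S\le2/h$ proves (b).

It remains to bound the sum over a stage. The charges sum to $O(1)$ by Lemma~\ref{lem:serve}, and the terms $4/h$ sum to $4m\le M$. For an ordinary batch, $\E D_i=2\E[k\bar r]$. In the second batch of the stage $k\bar r\le2$, because each of the $k$ intervals of $N/k$ consecutive players contains a player of the opening batch.

For any later batch, consider the preceding one. Each of its charges is at least the distance from a uniformly random site of a cell to the network at that moment. These distances only decrease, and the preceding batch has at least $k/2$ cells. So its expected total charge is at least $\E[k\bar r]/2$. Hence $\sum_i\E D_i=O(1)$ over the stage.
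\end{proof}

\subsection{Proof of Lemma~\ref{lem:refill}}

Let $C=\cost(\sigma)$, and put $T_i=N/2^L+\sum_{j<i}\tau_j$. At the start of level $\ell$ we have $T_i=N/2^\ell$. Moreover, $T_{i+h}=2T_i$ and $\tau_i/T_i\le1/h$. The sum of $\tau_i/T_i$ over a level is
\[
\sum_{j=0}^{h-1}\frac1{h+j}\le\ln2+\frac1h .
\]

We first bound $F_i$. We include the index $i$ one past the last batch, which refers to the state after all stages. The \emph{window} of $i$ consists of the $\Gamma=h\log h$ preceding batches, or of all preceding batches if there are fewer. A full window adds $(1-1/h)T_i$ players. A shorter window together with $X$ accounts for $T_i$ players, and by Lemma~\ref{lem:sample}, $|X|F_i$ is at most the total share of $X$ plus $2$.

Let $\mathcal B_i=\sum_{j<i}B_j$. All shares together are at most $C+\mathcal B_i$. Summing Lemma~\ref{lem:batch}(b) over the window therefore gives
\[
(1-1/h)\,T_iF_i\le C+\mathcal B_i+2+\sum_{j\in\text{window}}(2M_j\omega_j+\varepsilon_j).
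\]
Group sizes never increase, so Lemma~\ref{lem:bill} gives $M_j\omega_j\le M_1\omega(\sigma)+\mathcal B_i$. As $\Gamma M_1=O(L^5)$,
\begin{equation}\label{eq:F}
T_iF_i\le(1+2/h)\,C+4+O(L^5)\,\omega(\sigma)+6\Gamma\mathcal B_i+2\sum_{j\in\text{window}}\varepsilon_j .
\end{equation}

We next complete the state. Let $\lambda^*\le\sqrt L$ be the parameter at which the stages stop. Let $T=N/2^{\lambda^*}$, $F$ and $\mathcal B$ be the final values of $T_i$, $F_i$ and $\mathcal B_i$. Let $X_\ell$ be the residue class modulo $2^\ell$ that contains $X$.

First admit the absent members of $X_{\lambda^*}$ in the order of their numbers. By Lemma~\ref{lem:sample}, this raises $\Phi$ by at most $TF+2$. Then, for $\ell=\lambda^*,\dots,1$, admit the absent members of $X_{\ell-1}\setminus X_\ell$ in the order of their numbers. This set is a residue class modulo $2^\ell$, and so is the set $X_\ell$, which is already present. By Lemma~\ref{lem:sample}, such a step raises $\Phi$ by at most the current cost plus $2$. By Lemma~\ref{lem:tele}, every step, including the first, raises the cost by at most $6$. We arrive at a complete state $\sigma'$, and the completion raises $\Phi$ by at most
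\begin{equation}\label{eq:finish}
TF+2+\lambda^*(C+\mathcal B+6\lambda^*+2).
\end{equation}

Now add up Lemma~\ref{lem:batch}(a) over all batches, add~\eqref{eq:finish}, and substitute~\eqref{eq:F}. The quantity $T_iF_i$ of batch $i$ enters with the weight $(1+1/M_i)\tau_i/T_i\le2/h$. Since $M_i\ge h$, these weights sum to at most $L\ln2+O(L/h)$. The final quantity $TF$ enters with weight $1$. We collect the terms.
\begin{itemize}
\item The coefficient of $C$ is at most $L\ln2+O(L/h+\sqrt L)$. The coefficient of $\omega(\sigma)$ is $O(L^6)$. The constant terms sum to $O(L)$.
\item Let $B_j$ belong to a stage with parameter $\lambda$. At most $\lambda h$ batches follow, so its coefficient on the right-hand side is at most
\[
\lambda h\cdot\frac2h\cdot6\Gamma+6\Gamma+\lambda^*\le19\lambda\Gamma .
\]
Its coefficient on the left-hand side is $M_j/2\ge20\lambda\Gamma$. Hence all bills can be dropped.
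\item Each $\varepsilon_j$ lies in at most $\Gamma$ windows, so its coefficient is $O(\log h)$. The parameters of the stages decrease geometrically, so their group sizes sum to $O(L\Gamma)$. By Lemma~\ref{lem:batch}, these terms contribute $O(L\Gamma\log h)=O(Lh\log^2h)$.
\end{itemize}
Thus $\E\Phi(\sigma')$ satisfies the bound of Lemma~\ref{lem:refill}, and so does $\Phi(\sigma')$ for some outcome. This also completes the proof of Theorem~\ref{thm:main}. \qed

\section{Conclusions}

In undirected multicast games, an authority that only admits and suspends myopic players can bring them to an equilibrium within a factor $(\log\log n)^{2+o(1)}$ of the optimum. We do not claim that the exponent $2$ is tight. It comes from balancing the terms $(L/h)\cost(\sigma)$ and $Lh\log^2h$ in Lemma~\ref{lem:refill}. It remains open whether the price of stability under access control is within a constant factor of the price of stability.

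Our schedule relies on keeping many players suspended at the same time. It would be interesting to know whether the same bound holds if the authority can only order arrivals and best responses. Another question is whether a schedule of polynomial length can achieve it, at least for approximate equilibria.

\end{document}
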